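\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\newP}[1]{\medskip\noindent{\bf #1:}}
\DeclareMathOperator{\tr}{tr}

\title{An integrating factor for the critical points\\ of regularized linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subject of this paper is the mean-squared loss of a continuous-time linear network with quadratic regularization. Taghvaei, Kim and Mehta showed that its critical points are parametrized, in closed form, by the solutions of one matrix equation. A shorter proof of their result is given here. The vanishing of the gradient is treated as a first order equation for the fundamental matrix, and an integrating factor turns that matrix into an orthogonal one. The weights, the trajectories and the characteristic equation can then all be read off. The weights are never differentiated, and the quadratic differential equation at the center of the usual derivations is not needed. The two companion theorems, on the unregularized problem and on normal targets, are also proved in full.
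\end{abstract}

\section{Introduction}

The subject of this paper is the description, due to Taghvaei, Kim and Mehta~\cite{TKM}, of all the critical points of a regularized linear network. Without regularization, linear networks are known to have a benign loss surface under mild conditions~\cite{BH,Kaw,HM}. The description in~\cite{TKM} made it possible to compute how this picture changes when a penalty is added. The aim here is to prove it as simply as possible.

\newP{Problem} The data are a random input $X_0\in\R^d$ and an output $Z=RX_0+\xi$, where $R$ belongs to the set $M_d(\R)$ of real $d\times d$ matrices. Both $X_0$ and $\xi$ are square integrable, $\xi$ is centered and independent of $X_0$, and $\Sigma:=\E[X_0X_0^\top]$.

\newP{Network} The depth is $T>0$, and the weights are a function $A\in L^2([0,T];M_d(\R))$. For $\lambda\ge0$ the cost is
\begin{equation}\label{eq:cost}
\J[A]=\frac{\lambda}{2}\int_0^T\|A_t\|^2\ud t+\frac12\,\E\big[|X_T-Z|^2\big],
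\qquad \dot X_t=A_tX_t ,
\end{equation}
where $\|\cdot\|$ is the norm of the inner product $\langle B,V\rangle=\tr(B^\top V)$.

\medskip
The main result of~\cite{TKM}, Proposition~2 there, states that for $\lambda>0$ the critical points are the curves $A_t=e^{t(\sC-\sC^\top)}\sC e^{-t(\sC-\sC^\top)}$ for which the matrix $\sC$ solves a \emph{characteristic equation}. Its proof differentiates the optimality condition to arrive at
\begin{equation}\label{eq:euler}
\dot A_t=A_tA_t^\top-A_t^\top A_t .
\end{equation}
This equation is split into symmetric and skew-symmetric parts and solved. The state and co-state equations, whose coefficients now vary in time, are solved next. Finally the three solutions are substituted back into the optimality condition.

Equation~\eqref{eq:euler} is the Euler--Arnold equation~\cite{Arn} for geodesics of the right-invariant Frobenius metric on $GL(d)$, and in that setting the closed form predates~\cite{TKM}. Up to the exchange of left and right, it appears in~\cite{Mie} for $SL(d)$ and in~\cite[Theorem~2.14]{ALRV} for $GL(d)$; see also~\cite{Bry}. An elementary variational proof is given in~\cite{MN}, and a shorter one by moving frames in~\cite{KS}. The proofs in~\cite{ALRV,MN,KS} likewise derive the geodesic equation first and solve it afterwards. It is also known that conservation of momentum lowers the order of the geodesic equation; cf.~\cite{Arn,VAV,ZBO}. Relation~\eqref{eq:momentum} below is this classical conservation law.

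The contribution of this paper is a proof that bypasses~\eqref{eq:euler}. The gradient, computed in Sec.~\ref{sec:gradient}, gives the conservation law directly. One substitution then reduces that law to a linear equation with constant coefficients (Proposition~\ref{prop:main}). No formula has to be guessed, no regularity of the weights has to be established, and the characteristic equation is just the definition of $\sC$. The result for normal $R$ (Theorem~\ref{thm:normal}) is shortened as well, by working in the algebra of matrices that commute with $R$. The gradient formula and the argument for $\lambda=0$ (Theorem~\ref{thm:zero}) are essentially those of~\cite{TKM}, and are included to keep the paper self-contained. The three results of Sec.~\ref{sec:critical} carry the same numbers as in~\cite{TKM}.

\section{The gradient and Hamilton's equations}\label{sec:gradient}

The \emph{fundamental matrix} of $A$ is the solution of $\dot\phi_t=A_t\phi_t$, $\phi_0=I$. It is absolutely continuous and invertible; the textbook facts used about it are recalled in Appendix~\ref{app:phi}. Identities involving $A_t$ are understood for almost every $t$, and $B^{-\top}:=(B^{-1})^\top$. Since $X_t=\phi_tX_0$,
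\begin{equation}\label{eq:J}
\J[A]=\frac{\lambda}{2}\int_0^T\|A_t\|^2\ud t
+\frac12\tr\big((\phi_T-R)^\top(\phi_T-R)\Sigma\big)+\frac12\E[|\xi|^2].
\end{equation}
The gradient $\nabla\J[A]\in L^2$ represents the directional derivatives of $\J$ at $A$, and $A$ is a \emph{critical point} if $\nabla\J[A]=0$. In~\cite{TKM}, critical points are described through Hamilton's equations
\begin{equation}\label{eq:ham}
\dot X_t=A_tX_t,\qquad
\dot Y_t=-A_t^\top Y_t\ \text{ with }\ Y_T=Z-X_T,\qquad
\lambda A_t=\E[Y_tX_t^\top].
\end{equation}
The next proposition shows that the two descriptions agree.

\begin{proposition}\label{prop:grad}
For $\lambda\geq 0$ and $A\in L^2$,
\begin{equation}\label{eq:grad}
\nabla\J[A]_t=\lambda A_t-\phi_t^{-\top}M\phi_t^\top,
\qquad M:=\phi_T^\top(R-\phi_T)\Sigma .
\end{equation}
The critical points are exactly the weights for which~\eqref{eq:ham} holds.
\end{proposition}

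\begin{proof}
Let $\phi^\epsilon$ be the fundamental matrix of $A+\epsilon V$, where $V\in L^2$. By the product rule, $\phi^{-1}\phi^\epsilon$ is the fundamental matrix of $\epsilon\phi^{-1}V\phi$. Hence
\[
\phi_T^\epsilon=\phi_T+\epsilon\,\phi_T\int_0^T\phi_t^{-1}V_t\phi_t\ud t+O(\epsilon^2).
\]
The derivative of~\eqref{eq:J} along $V$ is therefore
$\int_0^T\big(\lambda\langle A_t,V_t\rangle-\langle M,\phi_t^{-1}V_t\phi_t\rangle\big)\ud t$,
which is~\eqref{eq:grad}. The first two equations in~\eqref{eq:ham} say that
\begin{equation}\label{eq:XY}
X_t=\phi_tX_0,\qquad Y_t=\phi_t^{-\top}\phi_T^\top(Z-X_T).
\end{equation}
Thus $\E[Y_tX_t^\top]=\phi_t^{-\top}M\phi_t^\top$, and the third equation says that $\nabla\J[A]=0$.
\end{proof}

\section{Critical points}\label{sec:critical}

The unregularized problem is recorded first, for contrast. Its discrete analogue is due to Hardt and Ma~\cite{HM}.

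\begin{theorem}\label{thm:zero}
Let $\lambda=0$, let $\Sigma$ be non-singular, and put $\J^*:=\inf_A\J[A]$. For every $A\in L^2$,
\begin{equation}\label{eq:PL}
\|\nabla\J[A]\|_{L^2}^2\ \ge\ 2T\,e^{-2\int_0^T\|A_t\|\ud t}\,\lambda_{\min}(\Sigma)\,(\J[A]-\J^*).
\end{equation}
In particular, $A$ is a critical point if and only if it is a global minimizer.
\end{theorem}

The proof consists of taking norms in~\eqref{eq:grad} and is given in Appendix~\ref{app:zero}. The theorem is not used below.

The main result comes next. It requires no assumption on $R$ or $\Sigma$. For $\sC\in M_d(\R)$, write
\[
\Omega:=\tfrac12(\sC-\sC^\top),\qquad F:=e^{2T\Omega}e^{T\sC^\top}.
\]

\begin{proposition}[Characterization of the critical points]\label{prop:main}
Let $\lambda>0$. The critical points of $\J$, with their trajectories~\eqref{eq:ham}, are exactly
\begin{align}
A_t&=e^{2t\Omega}\,\sC\,e^{-2t\Omega},\label{eq:A}\\
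X_t&=e^{2t\Omega}e^{t\sC^\top}X_0,\qquad
Y_t=e^{2t\Omega}e^{(T-t)\sC}e^{-2T\Omega}(Z-X_T),\label{eq:traj}
\end{align}
where $\sC$ ranges over the real solutions of the characteristic equation
\begin{equation}\label{eq:char}
\lambda\sC=F^\top(R-F)\Sigma .
\end{equation}
The cost of such a point is
\begin{equation}\label{eq:value}
\J[A]=\frac{\lambda T}{2}\|\sC\|^2+\frac12\tr\big((F-R)^\top(F-R)\Sigma\big)+\frac12\E[|\xi|^2].
\end{equation}
Moreover, $A_t\equiv\sC$ if and only if $\sC$ is normal. If this holds and $\Sigma=I$, then $R$ is normal.
\end{proposition}

\begin{proof}
\emph{Necessity.} Let $A$ be a critical point and put $\sC:=M/\lambda$. Transposing~\eqref{eq:grad} gives
\begin{equation}\label{eq:momentum}
A_t^\top\phi_t=\phi_t\sC^\top .
\end{equation}
Apply an integrating factor by setting
\[
Q_t:=\phi_t\,e^{-t\sC^\top}.
\]
The factor commutes with $\sC^\top$, so $A_t^\top Q_t=Q_t\sC^\top$ as well, and
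\begin{equation}\label{eq:Q}
\dot Q_t=A_tQ_t-Q_t\sC^\top=(A_t-A_t^\top)Q_t,\qquad Q_0=I.
\end{equation}
Since $A_t-A_t^\top$ is skew-symmetric, $Q_t^\top Q_t$ has zero derivative, so $Q_t$ is orthogonal. Therefore $A_t^\top=Q_t\sC^\top Q_t^\top$, that is, $A_t=Q_t\sC Q_t^\top$. Equation~\eqref{eq:Q} now reads $\dot Q_t=Q_t(\sC-\sC^\top)$, whence $Q_t=e^{2t\Omega}$. This proves~\eqref{eq:A} and $\phi_T=F$. The definition $\lambda\sC=M$ is then~\eqref{eq:char}.

\emph{Sufficiency.} Let $\sC$ solve~\eqref{eq:char}, let $Q_t$ be the orthogonal matrix $e^{2t\Omega}$, and let $A_t=Q_t\sC Q_t^\top$. The derivative of $Q_te^{t\sC^\top}$ is $Q_t\sC e^{t\sC^\top}=A_tQ_te^{t\sC^\top}$, so $\phi_t=Q_te^{t\sC^\top}$. Hence $M=\lambda\sC$ by~\eqref{eq:char}, and
\[
\phi_t^{-\top}M\phi_t^\top=\lambda\,Q_te^{-t\sC}\sC e^{t\sC}Q_t^\top=\lambda A_t .
\]
Thus the gradient~\eqref{eq:grad} vanishes.

\emph{The remaining claims.} Inserting $\phi_t=e^{2t\Omega}e^{t\sC^\top}$ and $\|A_t\|=\|\sC\|$ into~\eqref{eq:XY} and~\eqref{eq:J} gives~\eqref{eq:traj} and~\eqref{eq:value}. The curve~\eqref{eq:A} is constant exactly when $\sC$ commutes with $\Omega$, that is, with $\sC^\top$. For such $\sC$ one has $F=e^{T\sC}$, and when $\Sigma=I$ equation~\eqref{eq:char} is equivalent to
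\begin{equation}\label{eq:normal}
R=e^{T\sC}+\lambda\,e^{-T\sC^\top}\sC .
\end{equation}
Then $R$ and $R^\top$ are power series in the commuting matrices $\sC$ and $\sC^\top$, so they commute.
\end{proof}

\begin{remark}
The condition $\lambda>0$ is implicit in~\cite{TKM}, where the last equation of~\eqref{eq:ham} is divided by $\lambda$. At $\lambda=0$ the sufficiency argument holds unchanged, but necessity is false. Indeed, for $d=1$ and $R>0$, every $A$ with $\int_0^TA_t\ud t=\log R$ is a minimizer, constant or not; cf.~\cite[Remark~2]{TKM}.
\end{remark}

\begin{remark}
The form of the loss entered only through the matrix $M$. If the mean-squared term is replaced by any differentiable function $\ell(\phi_T)$, the same proof shows that the critical points are the curves~\eqref{eq:A} with $\lambda\sC=-F^\top\nabla\ell(F)$.
\end{remark}

It remains to describe the normal solutions of~\eqref{eq:char} for small $\lambda$. Only here is the standing hypothesis of~\cite{TKM} needed.

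\newP{Assumption (P1)} The spectrum of $R$ avoids $(-\infty,0]$, and every eigenvalue of $R$ has a single Jordan block.

\begin{theorem}\label{thm:normal}
Let $\Sigma=I$, and let $R$ be a normal matrix satisfying (P1).
\begin{enumerate}
\item[(i)] At $\lambda=0$, the normal solutions of~\eqref{eq:char} are exactly the matrices $L/T$, where $L$ is a real logarithm of $R$.
\item[(ii)] For each such $L$ there is a smooth branch $\sC(\lambda)\in M_d(\R)$ of normal solutions, defined for $\lambda$ near $0$, with
\[
\sC(\lambda)=\frac1T L-\frac{\lambda}{T^2}(RR^\top)^{-1}L+O(\lambda^2).
\]
For small $\lambda$, it is the only normal solution near $L/T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cA$ be the algebra of real matrices that commute with $R$. By normality and (P1), $R$ has distinct eigenvalues and an orthonormal eigenbasis in $\mathbb{C}^d$, so $\cA$ consists of the real matrices that are diagonal in this basis. Hence $\cA$ is commutative and closed under transposition, and its elements are normal. Conversely, every normal solution lies in $\cA$ by~\eqref{eq:normal}. The normal solutions are therefore exactly the zeros of the smooth map
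\[
G:\R\times\cA\to\cA,\qquad G(\lambda,\sC)=e^{T\sC}+\lambda e^{-T\sC^\top}\sC-R .
\]
Every real logarithm of $R$ commutes with $R$ and so lies in $\cA$. This gives (i).

Because $\cA$ is commutative, the derivative of $G$ in $\sC$ at $(0,L/T)$ is multiplication by $TR$, which is invertible on $\cA$. The derivative in $\lambda$ is $R^{-\top}L/T$. The implicit function theorem gives a locally unique smooth branch with $\sC'(0)=-T^{-2}R^{-1}R^{-\top}L$. Since $R^\top R=RR^\top$, this is (ii).
\end{proof}

\begin{example}[Non-normal]
Take $T=1$, $\Sigma=I$ and the matrix $\sC=\left[\begin{smallmatrix}0&0\\ \pi/2&0\end{smallmatrix}\right]$ of~\cite[Example~2]{TKM}. With $\theta=\pi t/2$,
\[
\phi_t=Q_t\,e^{t\sC^\top}
=\begin{bmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{bmatrix}
\begin{bmatrix}1&\theta\\0&1\end{bmatrix}.
\]
Here the integrating factor removes a shear and leaves a uniform rotation. By~\eqref{eq:char}, for every $\lambda\ge0$ the non-constant weights $A_t=Q_t\sC Q_t^\top$ are a critical point for the target
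\[
R=F+\lambda F^{-\top}\sC=\begin{bmatrix}-\lambda\pi/2&-1\\ 1&\pi/2\end{bmatrix}.
\]
\end{example}

\section{Conclusion}

The characterization of critical points in~\cite{TKM} was derived from a single observation: at a critical point of the regularized cost, $\phi_te^{-t\sC^\top}$ is orthogonal. Once the gradient is known, the proof needs only the product rule and the equation $\dot Q=2Q\Omega$. It applies directly to square integrable weights and to any differentiable terminal loss.

\section{Appendix}

\newP{Notation} The operator norm is denoted $\|\cdot\|_{\rm op}$. It satisfies $\|B\|_{\rm op}\le\|B\|$ and $\|UBV\|\le\|U\|_{\rm op}\|B\|\,\|V\|_{\rm op}$.

\subsection{The fundamental matrix}\label{app:phi}

For integrable $A$, the linear equation $\dot x_t=A_tx_t$ has a unique absolutely continuous solution with a given value at any time $s\in[0,T]$; cf.~\cite[Appendix~C]{Son}. In particular $\phi_t$ is invertible. For $s$ and $t$ in either order, Picard iteration gives the Peano--Baker series
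\[
\phi_t\phi_s^{-1}=I+\int_s^tA_u\ud u+\int_s^t\!\!\int_s^uA_uA_v\ud v\ud u+\cdots .
\]
Its term of degree $n$ has operator norm at most $a^n/n!$, where $a=\big|\int_s^t\|A_u\|\ud u\big|$. Two consequences are used in this paper. First, for integrable $B$, the fundamental matrix of $\epsilon B$ equals $I+\epsilon\int_0^tB_u\ud u+O(\epsilon^2)$. Second,
\begin{equation}\label{eq:growth}
\|\phi_t\phi_s^{-1}\|_{\rm op}\le \exp\Big|\int_s^t\|A_u\|\ud u\Big| .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:zero}}\label{app:zero}

For $\lambda=0$, formula~\eqref{eq:grad} rearranges to
\[
(\phi_T-R)\Sigma=(\phi_t\phi_T^{-1})^\top\,\nabla\J[A]_t\,(\phi_0\phi_t^{-1})^\top .
\]
Bound the two outer factors by~\eqref{eq:growth}, on $[t,T]$ and on $[0,t]$. Then use $\Sigma^2\succeq\lambda_{\min}(\Sigma)\Sigma$ and~\eqref{eq:J} to obtain
\[
e^{2\int_0^T\|A_u\|\ud u}\,\|\nabla\J[A]_t\|^2
\ \ge\ \|(\phi_T-R)\Sigma\|^2
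\ \ge\ 2\lambda_{\min}(\Sigma)\Big(\J[A]-\tfrac12\E[|\xi|^2]\Big).
\]
Since $\J^*\ge\frac12\E[|\xi|^2]$, integration over $t\in[0,T]$ yields~\eqref{eq:PL}. By~\eqref{eq:PL}, every critical point is a global minimizer. Conversely, all directional derivatives vanish at a minimizer. \qed

\end{document}
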